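# Rank-Based Causal Discovery at In-Degree $d$ Needs $2d+O(1)$ Pure Children per Hidden Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank-based causal discovery reaches a hidden variable through its pure children. When these children are leaves, three of them suffice. Dong et al. (2024a) allow them to cause other variables, and state that two pure children and two further neighbours suffice under conditions on triangles and colliders. We show that no constant suffices. For every $p$, an arbitrary DAG on observed variables can be embedded in a graph that meets their conditions and has $p$ pure children per latent variable, so that no covariance rank depends on the embedded DAG. The covariance matrix nevertheless determines that DAG completely. We then find the correct requirement, up to an additive constant. For in-degree at most $d$, with $d\ge4$, having $2d-5$ observed pure children is not enough, even with a single latent variable. With $2d+3$ per latent variable, ranks determine the Markov equivalence class of the whole graph, and no condition on triangles or colliders is needed.

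## 1 Introduction and Related Work

Causal discovery with latent variables asks for the hidden variables of a system and for the edges among all variables. In linear models, a main tool is the rank of submatrices of the observed covariance matrix. These ranks include all conditional independence information and are characterized by trek separation (Sullivant et al., 2010).

One line of work keeps the indicators of latent variables as leaves. There, three pure indicators per latent variable identify the structure (Silva et al., 2006). Extensions treat hierarchies and groups of latent variables (Huang et al., 2022; Ng et al., 2024; Dong et al., 2026). The number of pure children that they require depends only on the size of a group.

Dong et al. (2024a) remove the restriction to leaves. Their algorithm, RLCD, uses only ranks, and their main theorem states that it recovers the Markov equivalence class under two graphical conditions. Later work builds on these conditions (Dong et al., 2024b; Zhang et al., 2026). For a known graph of this generality, Sturma and Drton (2025) study the identification of parameters.

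Another line of work shows that latent variables can induce constraints that are not vanishing minors (Verma and Pearl, 1990; van Ommen and Mooij, 2017; Drton et al., 2020). The standard examples involve confounders without pure children. They leave open whether ranks suffice when every latent variable is well measured.

This raises three questions. (i) Does a fixed number of pure children suffice when they may have children? (ii) If not, how much structure can ranks miss? (iii) How many pure children restore identifiability? Our contributions are as follows.

- No fixed number suffices, and ranks can miss an entire DAG on observed variables that the covariance matrix identifies (Theorem 3).
- At in-degree $d$, ranks can miss an edge even with $2d-5$ pure children (Theorem 4). The smallest case has eight observed variables and one latent variable. It contradicts the identifiability theorem in Section 5 of Dong et al. (2024a).
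- At in-degree $d$, ranks identify the Markov equivalence class if each latent variable has $2d+3$ observed pure children (Theorem 9). The graph is otherwise arbitrary.

## 2 Problem Setting

**Definition 1 (Latent Linear Causal Model).** Let $G$ be a DAG with observed vertices $O$ and latent vertices $L$. Each vertex is a random variable satisfying
$$t=\sum_{s\in \mathrm{Pa}(t)}\lambda_{st}\,s+\varepsilon_t ,$$
where the $\varepsilon_t$ are independent and centred, with variances $\omega_t>0$.

Only covariances matter here, so we take the noise to be Gaussian. We write $\langle s,t\rangle=\sigma_{st}$ for covariance and $\perp$ for "uncorrelated". Spans and projections refer to this inner product. For a set $N$, $\mathrm{Pa}(N)$ is the union of the parent sets. Let $h_s(t)$ be the sum of the weights of all directed paths from $s$ to $t$, with $h_t(t)=1$. Then $\langle\varepsilon_s,t\rangle=\omega_s h_s(t)$. Every vertex counts as its own ancestor.

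Parameters are *generic* if they are algebraically independent over $\mathbb Q$. Each matrix that we consider attains its maximum rank at generic parameters.

**Definition 2 (Rank Equivalence).** For possibly overlapping $A,B\subseteq O$, let $r_G(A,B)$ be the generic rank of $\Sigma_{A,B}$. Two graphs with the same observed vertices are *rank equivalent* if these functions agree.

Under rank faithfulness, $r_G$ is the population answer to every rank test. A method that uses only these answers cannot distinguish rank equivalent graphs.

**Definition 3 (Pure-Child Threshold).** For $u\in L$, let $X_u$ be the set of *observed pure children* of $u$, meaning the observed vertices whose only parent is $u$. They may have children. Let $\mathbb G(d,p)$ be the class of DAGs with in-degree at most $d$ and $|X_u|\ge p$ for all $u\in L$. Let $p^*(d)$ be the least $p$ such that any two rank equivalent graphs in $\mathbb G(d,p)$ are Markov equivalent after renaming latent variables.

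Our counterexamples satisfy the following condition.

**Condition 1.** Every latent vertex has two observed pure children and two further neighbours, and lies in no triangle. Some vertex is an ancestor of all vertices.

**Remark 1.** This implies both graphical conditions of Dong et al. (2024a). Every vertex is by itself an *atomic cover* in their sense, and their first condition holds. We read their minimality clause as excluding sets that split into smaller atomic covers, so all atomic covers are singletons.

Their second condition then asks that $|C|+|S|\ge2$, where $C$ is a nonempty set of common children of two vertices and $S$ d-separates those vertices. The common ancestor forces $S\neq\emptyset$, so this holds. Their two graph operators modify only edges at latent vertices, whereas our graphs differ in edges between observed vertices.

Section 3 gives the lower bounds, and Sections 4 and 5 give the upper bound. All proofs are in the Appendix.

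## 3 Why Is Rank Information Not Enough?

### 3.1 Preliminaries about Treks and Cuts

A *trek* from $A$ to $B$ is a pair of directed paths with a common source, the first ending in $A$ and the second in $B$. A pair $(C_A,C_B)$ *t-separates* $A$ from $B$ if, in every such trek, the first path meets $C_A$ or the second meets $C_B$.

**Theorem 1 (Ranks and Separation; Sullivant et al., 2010).** *At generic parameters, the rank of $\Sigma_{A,B}$ is the minimum of $|C_A|+|C_B|$ over t-separating pairs. The rank of $(h_s(t))_{s\in A,t\in B}$ is the minimum size of a vertex set meeting every directed path from $A$ to $B$.*

We use the first statement in the following form.

**Lemma 2 (Cut Formula).** *The rank $r_G(A,B)$ is the minimum, over disjoint vertex sets $P$ and $Q$, of*
$$\mathrm{cost}(P,Q)=|(A\cup \mathrm{Pa}(P))\setminus P|+|(B\cup \mathrm{Pa}(Q))\setminus Q| .$$

### 3.2 Ranks Can Miss an Entire DAG

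Fix $m\ge1$, $p\ge4$, and a DAG $H$ on observed vertices $V=\{v_1,\dots,v_m\}$. Construct $G_H$ as follows.

- The latent vertices are a root $\rho$ and disjoint sets $M,U_1,\dots,U_m$, each of size $m$. Put $U=\bigcup_i U_i$. Add all edges from $\rho$ to $M$ and from $M$ to $U$.
- Give each latent vertex $p$ observed pure children, and let $X$ be the set of all these children.
- Add an observed set $Y$ with $|Y|=|X|$, and all edges from $X$ to $Y$.
- The parents of $v_i$ are $U_i\cup Y$ and its parents in $H$.

**Theorem 3 (No Constant Number of Pure Children Suffices).** *For fixed $m$ and $p$, all the graphs $G_H$ satisfy Condition 1 and are rank equivalent. However, one rational function of the observed covariance matrix returns the coefficient matrix of $H$, for every $H$ and all nonzero edge coefficients.*

**Remark 2.** Within this family, ranks reveal no adjacency and no direction in $H$. The covariance matrix reveals all of them. The loss is therefore caused by the restriction to ranks.

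### 3.3 A Lower Bound in Terms of the In-Degree

The graphs $G_H$ have in-degree much larger than $p$. The next construction has in-degree about $p/2$.

Let $d\ge4$ and $k=d-2$. The graph $G_d$ has one latent vertex $u$. Its observed vertices are $X=\{x_1,\dots,x_{2k}\}$, $Y=\{y_1,\dots,y_k\}$, $z$ and $a$. Its edges are:

- $u\to x_j$ for all $j$;
- $x_j\to y_i$ for $i\le j\le i+k$;
- $y_1\to x_{2k}$, and $y_1\to y_i$ for $i\ge2$;
- $y_i\to z$ for all $i$;
- $u\to a$, $z\to a$, and $y_i\to a$ for $i\ge2$.

The graph is acyclic because $2k>k+1$. Let $G_d^+$ be $G_d$ with the additional edge $y_1\to a$.

**Theorem 4 (An Invisible Edge).** *The graphs $G_d$ and $G_d^+$ lie in $\mathbb G(d,2d-5)$, satisfy Condition 1, and are rank equivalent. The coefficient of $y_1\to a$ is a rational function of the observed covariance matrix.*

**Example 1.** For $d=4$, the parent sets are as follows.

| Vertex | $x_1,x_2,x_3$ | $y_1$ | $x_4$ | $y_2$ | $z$ | $a$ |
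|---|---|---|---|---|---|---|
| Parents | $u$ | $x_1,x_2,x_3$ | $u,y_1$ | $x_2,x_3,x_4,y_1$ | $y_1,y_2$ | $u,z,y_2$ |

Adding $y_1\to a$ changes the skeleton and changes no rank. RLCD receives the same answers on both graphs, so it is wrong on at least one.

## 4 Recovering Latent Structure from More Pure Children

### 4.1 Surrogates with Outgoing Edges

The surrogate theorem of Dong et al. (2024a, Theorem 6) replaces a latent variable by pure children on one side of a covariance submatrix. It assumes that the other side contains no descendant of those children. When descendants are present, the children's noise has to be cancelled.

**Lemma 5 (Cancelling the Noise of Pure Children).** *Let the parameters be generic, let $u$ be latent, and let $S$ be a vertex set. If $R\subseteq X_u$ and $|R|\ge|S\setminus\{u\}|+1$, then $\mathrm{span}(R)$ contains a variable $u+\xi$ with $\xi\in\mathrm{span}(\varepsilon_x:x\in R)$ and $\xi\perp S$.*

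**Remark 3.** This explains the factor two in the threshold. A latent variable may need about $d$ pure children among the rows of a submatrix, and about $d$ others among the columns.

### 4.2 Locating the Latent Variables

The pure children are not known in advance, and they need not remain pure in a competing graph. The next lemma recovers what we need from tetrad identities. Part (a) adapts the choke-point argument of Silva et al. (2006).

**Lemma 6 (Centre of a Tetrad Set).** *In any DAG with generic parameters, let $X$ be a set of at least four vertices. Suppose that $\sigma_{ij}\ne0$ and $\sigma_{ij}\sigma_{kl}=\sigma_{ik}\sigma_{jl}$ for all distinct $i,j,k,l\in X$. Then there are a vertex $c$ and a set $X^\circ\subseteq X$, with $|X\setminus X^\circ|\le1$, such that:*

*(a) For $x\in X^\circ$ we have $x=\mu_xc+e_x$, where $\mu_x\ne0$, and $c$ and the $e_x$ are pairwise uncorrelated.*

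*(b) For every vertex set $S$ and every $X'\subseteq X$ with $|X'|\ge|S\setminus\{c\}|+2$, $\mathrm{span}(X')$ contains a variable $c+\zeta$ with $\zeta\perp S\cup\{c\}$.*

For the rest of this section, let $d\ge1$ and let $G,G'\in\mathbb G(d,2d+3)$ have the same observed vertices. Assume that
$$r_G(A,B)=r_{G'}(A,B)\qquad\text{whenever } |A|,|B|\le(d+1)^2. \tag{1}$$
The restriction on $|B|$ can be dropped, since a rank is attained on at most $|A|$ columns.

Fix generic parameters for both graphs. Also fix a topological order of $G$ in which each latent $u$ is immediately followed by $X_u$. The order, $\mathrm{Pa}$ and $X_u$ always refer to $G$. By (1), each $X_u$ satisfies the hypotheses of Lemma 6 in $G'$. Let $c(u)$ be a centre of $X_u$ there.

**Lemma 7 (Matching the Latent Variables).** *The map $u\mapsto c(u)$ is a bijection between the latent vertices of $G$ and those of $G'$. Identify $u$ with $c(u)$. In $G'$, every $x\in X_u$ then satisfies $x=\mu_xu+e_x$, where $\mu_x\neq0$ and $e_x$ is uncorrelated with $u$, with $X_u\setminus\{x\}$, and with all vertices preceding $u$.*

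### 4.3 Transferring the Markov Property

Call an initial segment $W$ of the order *good* if:

- it splits no block $\{u\}\cup X_u$; and
- in $G'$, the residual $\varepsilon'_t$ of each $t\in W$ on $\mathrm{Pa}(t)$ is uncorrelated with all predecessors of $t$.

**Lemma 8 (One Step).** *Let $W$ be good, let $Z\subseteq W$ with $|Z|\le d$, and let $a\notin W$ be observed. If the projection of $a$ on $\mathrm{span}(W)$ lies in $\mathrm{span}(Z)$ in $G$, then the same holds in $G'$.*

**Remark 4.** The set $W$ can be arbitrarily large, so Lemma 5 cannot be applied to all of it. The proof instead splits the required orthogonality relations into pieces, each certified by one rank equality. The splitting rests on a dichotomy for each edge $s\to t$. Either the pure children of a latent variable can imitate the effect of $\varepsilon_t$ on $Z$, or cancelling their noise at $Z$ also cancels it at $s$.

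## 5 Identifiability Threshold

**Theorem 9 (Identifiability from Ranks).** *Let $d\ge1$. If $G,G'\in\mathbb G(d,2d+3)$ satisfy (1), then they have the same number of latent variables and are Markov equivalent after renaming them.*

Thus, for $n$ observed variables, a fixed list of $n^{O(d^2)}$ ranks determines the Markov equivalence class. Theorems 4 and 9 together give the threshold.

**Corollary 1.** *For every $d\ge4$,*
$$2d-4\;\le\;p^*(d)\;\le\;2d+3 .$$
*The same bounds hold if the graphs are also required to satisfy Condition 1.*

## 6 Discussion and Conclusion

When pure children may be causes, the number that rank-based discovery needs is $2d+O(1)$ at in-degree $d$. Imposing the triangle and collider conditions saves at most seven of them. Methods that need substantially fewer must restrict the graph further or use information beyond ranks.

We have not determined the additive constant. Theorem 9 also concerns identifiability only and does not supply an efficient search. Finally, it requires each latent variable to have its own observed pure children. Extending it to latent pure children and to larger covers remains open.

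# Appendix

Sections A.1–A.3 prove the lower bounds. Sections A.4–A.8 prove the upper bound.

## A Proofs

### A.1 Proof of Lemma 2

Given disjoint $P,Q$, let $C_A$ and $C_B$ be the two sets counted in the cost. A directed path that ends in $A$ and avoids $C_A$ lies in $P$, as one sees by following it backwards. The same holds for $B$, $C_B$ and $Q$. An unblocked trek would therefore have its source in $P\cap Q$. Hence $(C_A,C_B)$ is t-separating.

Conversely, take a t-separating pair. Let $P$ consist of the vertices with a directed path to $A$ avoiding $C_A$, and define $Q$ likewise. These sets are disjoint. Moreover, $(A\cup\mathrm{Pa}(P))\setminus P\subseteq C_A$, and similarly for $Q$. Now apply Theorem 1. ∎

**Deficient pairs.** Call $(P,Q)$ *deficient* if its cost is less than $\min(|A|,|B|)$. Put
$$\ell=|(L\cap\mathrm{Pa}(P))\setminus P|+|(L\cap\mathrm{Pa}(Q))\setminus Q| .$$
Every latent vertex in $\mathrm{Pa}(P)\cap\mathrm{Pa}(Q)$ contributes to $\ell$, because $P$ and $Q$ are disjoint.

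The cost is at least $|A|-|P\cap O|+\ell+|(O\cap\mathrm{Pa}(Q))\setminus Q|$, and symmetrically. So a deficient pair satisfies
$$|P\cap O|>\ell+|(O\cap\mathrm{Pa}(Q))\setminus Q|, \tag{2}$$
$$|Q\cap O|>\ell+|(O\cap\mathrm{Pa}(P))\setminus P|. \tag{3}$$

Adding edges cannot lower a generic rank, and no rank exceeds $\min(|A|,|B|)$. To show that added edges change no rank, it therefore suffices to replace each deficient pair by a pair of no greater cost in the larger graph.

### A.2 Proof of Theorem 3

Each latent vertex has at least four pure children, and its neighbours are pairwise nonadjacent. The root $\rho$ is an ancestor of every vertex. So Condition 1 holds.

**Ranks.** Let $G_0$ be the graph obtained when $H$ has no edges, and let $(P,Q)$ be deficient in $G_0$. If neither set meets $V$, the cost is the same in $G_H$. By symmetry, assume that $P$ meets $V$. Then $Y\subseteq\mathrm{Pa}(P)$.

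We first show that $\ell<m$.

- If $P$ meets $Y$, then $X\cup Y\subseteq\mathrm{Pa}(P)$, and (3) gives $|Q\cap V|>\ell$.
- If $P$ misses $Y$ and $Q$ meets $Y$, then $X\subseteq\mathrm{Pa}(Q)$, and (2) gives $|P\cap V|>\ell$.
- If both miss $Y$, then (3) gives $|X|+m>\ell+|Y|$, where $|X|=|Y|$.

Take $v_i\in P$. Since $U_i\subseteq\mathrm{Pa}(P)$ and $\ell<m$, the set $P$ meets $U_i$. Hence $M\subseteq\mathrm{Pa}(P)$. Then $Q$ misses $U$, since otherwise all $m$ vertices of $M$ would contribute to $\ell$. It also misses $V$, since $v_j\in Q$ would make all of $U_j$ contribute.

Thus $P^+=P\cup U\cup V$ is disjoint from $Q$. In $G_H$, the parents of $U\cup V$ outside $U\cup V$ lie in $M\cup Y$, which is already contained in $\mathrm{Pa}(P)$ in $G_0$. So the cost of $(P^+,Q)$ in $G_H$ is at most that of $(P,Q)$ in $G_0$. Every $G_H$ is therefore rank equivalent to $G_0$.

**Covariances.** Treat the vertex sets as column vectors and write
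$$V=\Lambda_HV+\Lambda U+\Gamma Y+\varepsilon_V,\qquad K=(I-\Lambda_H)^{-1}.$$
Since $U$ and $Y$ are independent given $X$, the coefficient of $Y$ in the regression of $V$ on $X\cup Y$ is $K\Gamma$. So we can form
$$\tilde V=V-K\Gamma Y=K(\Lambda U+\varepsilon_V).$$
Choose two pure children of each vertex of $U$. They form vectors $X'=D'U+\varepsilon_{X'}$ and $X''=D''U+\varepsilon_{X''}$, with $D'$ and $D''$ invertible and diagonal. Then
$$\mathrm{Cov}(\tilde V,X'')\,\mathrm{Cov}(X',X'')^{-1}=K\Lambda (D')^{-1}.$$
A column indexed by a vertex of $U_i$ is a nonzero multiple of column $i$ of $K$. Since $K_{ii}=1$, this determines $K$, and hence $\Lambda_H$. ∎

### A.3 Proof of Theorem 4

Both graphs have in-degree at most $k+2=d$, and $u$ has $2k-1=2d-5$ pure children. The neighbours $X\cup\{a\}$ of $u$ are pairwise nonadjacent, and $u$ is an ancestor of every vertex. So Condition 1 holds.

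**Ranks.** Let $(P,Q)$ be deficient in $G_d$. The new edge can change its cost only if $a\in P\cup Q$, so assume by symmetry that $a\in P$. The cost is also unchanged if $y_1\in P\cup\mathrm{Pa}(P)$. We may therefore assume that $P$ contains neither $y_1$ nor a child of $y_1$ in $G_d$:
$$P\subseteq\{a,u\}\cup (X\setminus\{x_{2k}\}).$$

Suppose that $z\notin Q$, and add $z$ to $P$. This removes $z$ from the first set in the cost and adds at most $y_1$. The cost does not increase. Now $y_1\in\mathrm{Pa}(P)$, so the cost is the same in $G_d^+$.

It remains to rule out $z\in Q$. Put $R=P\cap X$, $S=Q\cap X$, $J=Q\cap Y$ and $N=X\cap\mathrm{Pa}(J)$. Then $\mathrm{Pa}(Q)\setminus Q$ contains $Y\setminus J$ and $N\setminus S$. Also, $\mathrm{Pa}(P)\setminus P$ contains the $k$ vertices $z,y_2,\dots,y_k$. Inequalities (2) and (3) give
$$|R|\ge \ell+k-|J|+|N\setminus S|,\qquad |S|\ge\ell+k-|J|. \tag{4}$$
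If $S\neq\emptyset$, then $u\in\mathrm{Pa}(P)\cap\mathrm{Pa}(Q)$, and so $\ell\ge1$.

If $J=\emptyset$, then (4) forces $S\ne\emptyset$. Hence $|R|+|S|\ge2k+2$, which is impossible for disjoint subsets of $X$.

If $J\neq\emptyset$, then $N$ is a union of $|J|$ distinct intervals, each with $k+1$ elements. So $|N|\ge k+|J|$, and
$$|R|\le|X\setminus N|+|R\cap N|\le k-|J|+|R\cap N| .$$
Since $R\cap N\subseteq N\setminus S$, comparison with (4) gives $\ell=0$ and $N\setminus S\subseteq R$. Thus $S=\emptyset$, and (4) gives $J=Y$. But then $X=N\subseteq R$, contradicting $x_{2k}\notin P$.

**Covariances.** Let $\mu$ and $\tau$ be the coefficients of $y_1\to x_{2k}$ and $y_1\to a$. The projection of $u$ on $x_1,\dots,x_{2k-1},y_1$ does not involve $y_1$. So $\mu$ is the coefficient of $y_1$ in the regression of $x_{2k}$ on these variables.

The span of $O\setminus\{a\}$ is generated by $x_1,\dots,x_{2k-1}$, by $x_{2k}-\mu y_1$, and by the noise terms of $Y\cup\{z\}$. These noise terms are uncorrelated with $u$ and with the first $2k$ generators. So the projection of $u$ involves only the first $2k$ generators. If $b$ is the vector of regression coefficients of $a$ on $O\setminus\{a\}$, it follows that
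$$\tau=b_{y_1}+\mu\, b_{x_{2k}}. \qquad ∎$$

### A.4 Proof of Lemma 5

For $x\in R$, consider the vector $(\langle\varepsilon_x,s\rangle)_{s\in S}$. Its coordinate at $u$, if present, is zero. These vectors therefore satisfy a nonzero linear relation $\gamma$.

The vectors do not involve the loadings $\lambda_{ux}$, because no path from $X_u$ passes through $u$. So $\gamma$ can be chosen rational in the other parameters. Genericity then gives $\sum_x\gamma_x\lambda_{ux}\ne0$. Normalize this sum to one and take $\sum_x\gamma_xx$. ∎

### A.5 Proof of Lemma 6

Fix the edge coefficients and regard $\sigma_{ij}=\sum_t\omega_th_t(i)h_t(j)$ as a nonzero linear form in $\omega$. By genericity, the tetrad identities hold for all $\omega$. Colour each pair $ij$ by the proportionality class of its form.

By unique factorization, the three perfect matchings of any four elements have the same multiset of colours. Thus a four-element set is either monochromatic, or consists of a triangle of one colour and a star of another.

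If all four-element sets are monochromatic, so is $X$, and we put $X^\circ=X$. Otherwise, say the triangle $123$ is red and $14,24,34$ are blue. For any further element $i$, the set $\{1,2,3,i\}$ shows that $1i,2i,3i$ have one colour. Comparing $\{12,4i\}$ with $\{14,2i\}$ shows that it is red. For two further elements $i,j$, comparing $\{12,ij\}$ with $\{1i,2j\}$ shows that $ij$ is red. So $X^\circ=X\setminus\{4\}$ is monochromatic.

**(a)** Let $K$ be the nonempty set of vertices that are ancestors of at least two elements of $X^\circ$. Proportional forms have the same support, so every $t\in K$ is an ancestor of all of $X^\circ$. For distinct $i,j,k\in X^\circ$, the ratio $h_t(i)/h_t(j)=\sigma_{ik}/\sigma_{jk}$ does not depend on $t\in K$. Hence $(h_t(i))_{t\in K,i\in X^\circ}$ has rank one.

By Theorem 1, one vertex $c$ meets every directed path from $K$ to $X^\circ$. It is an ancestor of all of $X^\circ$, so its ancestors lie in $K$.

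Let $N_x$ be the set of vertices with a directed path to $x$ avoiding $c$. For $x\in X^\circ$, these sets miss $K$. They are therefore pairwise disjoint and contain no ancestor of $c$. Splitting paths according to whether they visit $c$ gives
$$x=h_c(x)\,c+e_x,\qquad e_x\in\mathrm{span}(\varepsilon_t:t\in N_x).$$
This proves (a), with $\mu_x=h_c(x)$.

**(b)** If $c\in X'$, take $\zeta=0$. Otherwise consider $E=(\langle e_x,s\rangle)$, with rows $x\in X'\cap X^\circ$ and columns $s\in S\setminus\{c\}$. It has more rows than columns.

Multiply the coefficients of the edges from $c$ into $N_x$ by a number $\tau_x$. This multiplies $\mu_x$ by $\tau_x$. It leaves $E$ unchanged, since no path starting in one of the sets $N_x$ visits $c$.

For suitable $\tau$, the vector $(\tau_x\mu_x)$ lies outside the column space of $E$. Since $[E\mid\mu]$ has maximum rank at generic parameters, $\mu$ lies outside it too. Choose $\gamma$ with $\gamma^\top E=0$ and $\gamma^\top\mu=1$, and put $\zeta=\sum_x\gamma_xe_x$. ∎

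### A.6 Proof of Lemma 7

Covariances refer to $G'$ unless stated otherwise. Fix $u$, put $c=c(u)$, and let $X^\circ\subseteq X_u$ be as in Lemma 6. Note that $|X^\circ|\ge4$. For every $x\in X_u$, let $e_x=x-\mu_xc$ be its residual on $c$.

**Observed vertices.** Let $t$ be observed, and suppose that it precedes $u$ or lies in $X_u$. We show that $e_x\perp t$ for all $x\in X_u\setminus\{t\}$. In $G$, the vertex $t$ and any three other elements of $X_u$ satisfy the tetrad identities. By (1), they do so in $G'$.

For $x,t\in X^\circ$, use Lemma 6(a). Next let $t\notin X^\circ$. The identities $\sigma_{xt}\sigma_{x'x''}=\sigma_{x't}\sigma_{xx''}$ show that $\sigma_{xt}/\mu_x$ has the same value $\kappa$ for all $x\in X^\circ$. Lemma 6(b) gives $\sum_{x\in X^\circ}\gamma_xx=c+\zeta$ with $\zeta\perp\{c,t\}$. Taking covariances with $c$ and with $t$ gives $\sum\gamma_x\mu_x=1$ and $\kappa=\sigma_{ct}$. Hence $e_x\perp t$ for $x\in X^\circ$.

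Suppose that there is an exceptional element $x_0\in X_u\setminus X^\circ$. For $t\in X^\circ$, the claim $e_{x_0}\perp t$ follows by symmetry of partial covariance. For other $t\ne x_0$, take distinct $x,x'\in X^\circ$. The identity $\sigma_{x_0t}\sigma_{xx'}=\sigma_{x_0x}\sigma_{tx'}$ becomes $\sigma_{x_0t}\sigma_{cc}=\sigma_{x_0c}\sigma_{ct}$, as required. Also $\mu_{x_0}\ne0$, because $\sigma_{x_0x}\ne0$.

**The centre is latent.** If $c$ were observed, take distinct $x,x'\in X^\circ\setminus\{c\}$. Then $\Sigma_{\{x,c\},\{x',c\}}$ has rank one in $G'$. Its generic rank in $G$ is two, as seen by setting all coefficients to zero except those of $u\to x$ and $u\to x'$. This contradicts (1).

**The map is bijective.** Suppose that $c(v)=c(u)$, where $v$ precedes $u$. Take distinct $x,x'\in X_u$ and distinct $y,y'\in X_v$. By the first part, $\Sigma_{\{x,y\},\{x',y'\}}$ has rank one in $G'$. Its generic rank in $G$ is two, as seen by keeping only the four loadings. So the map is injective. Exchanging $G$ and $G'$ gives an injection in the other direction, so it is bijective.

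**Latent predecessors.** Let $v$ be a latent vertex preceding $u$, and let $x\in X_u$. Lemma 6(b) gives $c(v)+\zeta\in\mathrm{span}(X_v)$ with $\zeta\perp\{x,c(u)\}$. Since $e_x\perp X_v$ and $e_x\perp\zeta$, we obtain $e_x\perp c(v)$. ∎

### A.7 Proof of Lemma 8

Let $\theta$ be the generic parameter of $G$. Since $W$ is good, the distribution of $W$ under $G'$ follows a linear model on the induced subgraph $G[W]$, with noise terms $\varepsilon'_t$. Call its parameter $\theta'$. This parameter need not be generic, but its loadings on the sets $X_u$ are nonzero by Lemma 7.

Let $U$ be the set of latent vertices in $Z$. For $t\in W$ and $u\in U$, define at $\theta$
$$\varphi(t)=(\langle\varepsilon_t,z\rangle)_{z\in Z},\qquad F_u=\mathrm{span}\{\varphi(x):x\in X_u\}.$$
Define $\varphi'$ and $F'_u$ in the same way at $\theta'$. The coordinate $u$ vanishes on $F_u$, so $\dim F_u\le d-1$.

**Step 1: $\dim F'_u=\dim F_u$.** Genericity gives $\dim F'_u\le\dim F_u$. Put $r=\dim F_u$, and choose $A\subseteq X_u$ of size $r+1$ such that $\varphi(A)$ spans $F_u$. Let $B$ consist of:

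- one vertex $x^*\in X_u\setminus A$;
- the observed vertices of $Z$ that follow $u$;
- one child $x_v\in X_v$ for each latent $v\in Z$ that follows $u$.

For $x\in A$, at either parameter we have
$$\langle x,x^*\rangle=\lambda_{ux}\lambda_{ux^*}\sigma_{uu},\qquad \langle x,x_v\rangle=\lambda_{vx_v}\langle x,v\rangle,\qquad \langle x,z\rangle=\lambda_{ux}\sigma_{uz}+\langle\varepsilon_x,z\rangle .$$
Also $\langle\varepsilon_x,z\rangle=0$ unless $z$ follows $u$. So $\Sigma_{A,B}$ has the same rank as the matrix with rows $(\lambda_{ux},\varphi(x))$, $x\in A$, evaluated at that parameter.

At $\theta$ this rank is $r+1$, because $\varphi(A)$ does not involve the loadings $\lambda_{ux}$. By (1), it is $r+1$ at $\theta'$ as well. Hence $\dim F'_u\ge r$.

Choose $C_u\subseteq X_u$ such that $\varphi'(C_u)$ is a basis of $F'_u$, so that $|C_u|\le d-1$. Say that $u$ *absorbs* $t\in W$ if $\varphi(t)\in F_u$. In that case, the vectors $\varphi'(X_u\cup\{t\})$ have rank at most $\dim F_u=\dim F'_u$. Therefore
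$$\varphi'(t)\in\mathrm{span}\,\varphi'(C_u). \tag{5}$$
Let $D$ be the set of vertices of $W$ absorbed by no $u\in U$. It is disjoint from $X_u$ for each $u\in U$.

**Step 2: the dichotomy.** *At $\theta$, let $u\in U$ and $\xi\in\mathrm{span}(\varepsilon_x:x\in X_u)$. If $\xi\perp Z$, then $\xi\perp\mathrm{Pa}(D)$.*

Take $t\in D$ and $s\in\mathrm{Pa}(t)$. Adding one to the coefficient of $s\to t$ replaces $\varphi(x)$ by
$$\varphi(x)+\langle\varepsilon_x,s\rangle\,\varphi(t)/\omega_t .$$
Since $\varphi(t)\notin F_u$, the linear relations among the new vectors are exactly those old relations $\gamma$ that also satisfy $\sum_x\gamma_x\langle\varepsilon_x,s\rangle=0$. The rank cannot rise above its generic value. So every old relation satisfies this equation, which proves the claim.

**Step 3: transfer by a rank equality.** For $N\subseteq W$, put $T=N\cup\mathrm{Pa}(N)$. Call $N$ *testable* if, for every $u\in U$, there is a set $R_u\subseteq X_u\setminus N$ such that:

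- $|R_u|\le d+2$, and $|R_u|\le d+1$ if $u\in T$;
- at $\theta$, $\mathrm{span}(R_u)$ contains $u+\xi_u$, where $\xi_u\in\mathrm{span}(\varepsilon_x:x\in R_u)$ and $\xi_u\perp\mathrm{Pa}(N)$.

*Claim. If $N$ is testable, then in $G'$ every $\beta\in\mathrm{span}(\varepsilon'_t:t\in N)$ with $\beta\perp Z$ satisfies $\beta\perp a$.*

Put $R_v=\emptyset$ for latent $v\notin U$, and define the observed sets
$$A=(Z\cap O)\cup\bigcup_{u\in U}R_u,\qquad B=(T\cap O)\cup\bigcup_{v\in T\cap L}(X_v\setminus R_v).$$

First work in $G$. Since $R_u$ misses $N$ and $\xi_u\perp\mathrm{Pa}(N)$, we have $\xi_u\perp T$. For $v\in T\cap L$ and $x\in X_v\setminus R_v$, the variable $\xi_u$ is uncorrelated with both $v$ and $\varepsilon_x$. Hence $\xi_u\perp B$.

Write $a=\sum_{z\in Z}c_zz+e$ with $e\perp W$. Replacing each $u\in U$ by $u+\xi_u$ shows that $a$ differs from an element of $\mathrm{span}(A)$ by $e-\sum_uc_u\xi_u$. This difference is uncorrelated with $B$. Thus
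$$r_G(A\cup\{a\},B)=r_G(A,B).$$
Since $|A\cup\{a\}|\le d(d+2)+1=(d+1)^2$, the same equality holds for $G'$. So in $G'$, every element of $\mathrm{span}(B)$ that is uncorrelated with $A$ is uncorrelated with $a$.

Now work in $G'$, where $\beta=\sum_{t\in T}b_tt$. For each latent $v\in T$, apply Lemma 6(b) with $S=Z\cup\{a\}$ and $X'=X_v\setminus R_v$. The size requirement holds in both cases:

- if $v\in Z$, then $|S\setminus\{v\}|\le d$ and $|X'|\ge d+2$;
- if $v\notin Z$, then $|S|\le d+1$ and $|X'|\ge2d+3$.

We obtain $v+\zeta_v\in\mathrm{span}(X_v\setminus R_v)$ with $\zeta_v\perp Z\cup\{a,v\}$. Because $\zeta_v\perp v$, it is a combination of the $\varepsilon'_x$ with $x\in X_v\setminus R_v$.

The variable $\tilde\beta=\beta+\sum_{v\in T\cap L}b_v\zeta_v$ lies in $\mathrm{span}(B)$ and is uncorrelated with $Z$. It is a combination of noise terms $\varepsilon'_t$ with $t\notin\bigcup_uR_u$. So it is also uncorrelated with every $x=\mu_xu+\varepsilon'_x$ in $R_u$. Hence $\tilde\beta\perp A$, and therefore $\tilde\beta\perp a$. Since each $\zeta_v\perp a$, the claim follows.

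**Step 4: two kinds of testable sets.**

*(i) The set $N=D\cup\bigcup_{u\in U}C_u$ is testable.* Choose any $R_u\subseteq X_u\setminus C_u$ of size $d$, and apply Lemma 5 with $S=Z$. By Step 2, the resulting $\xi_u$ is uncorrelated with $Z\cup\mathrm{Pa}(D)$. This set contains $\mathrm{Pa}(N)$.

*(ii) For $t\in W$ and $w\in U$, the set $N=\{t\}\cup C_w$ is testable.* Here $|X_u\setminus N|\ge d+3$, and $\mathrm{Pa}(N)\subseteq\mathrm{Pa}(t)\cup\{w\}$ has at most $d+1$ elements. Lemma 5 with $S=\mathrm{Pa}(N)$ gives a set $R_u$ of size at most $d+2$, and of size at most $d+1$ if $u\in\mathrm{Pa}(N)$.

The only other way to have $u\in T$ is $u=t$. In that case, all $\varepsilon_x$ with $x\in X_u$ are already uncorrelated with $\mathrm{Pa}(t)$. We can then use $S=\{w\}$, which gives $|R_u|\le2\le d+1$.

**Step 5: conclusion.** In $G'$, let $\beta=\sum_{t\in W}b_t\varepsilon'_t$ be any element of $\mathrm{span}(W)$ with $\beta\perp Z$. For each $t\in W\setminus D$, choose $w\in U$ that absorbs $t$. By (5), there is $\eta_t\in\mathrm{span}(\varepsilon'_x:x\in C_w)$ with $\varepsilon'_t-\eta_t\perp Z$. Steps 3 and 4(ii) give $\varepsilon'_t-\eta_t\perp a$.

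The remainder
$$\beta-\sum_{t\in W\setminus D}b_t(\varepsilon'_t-\eta_t)$$
is uncorrelated with $Z$ and involves only the noise terms of $D\cup\bigcup_uC_u$. By Steps 3 and 4(i), it is uncorrelated with $a$. Hence $\beta\perp a$.

So $a$ is orthogonal to the orthogonal complement of $\mathrm{span}(Z)$ in $\mathrm{span}(W)$. Its projection therefore lies in $\mathrm{span}(Z)$. ∎

### A.8 Proof of Theorem 9

Identify the latent vertices by Lemma 7. The empty segment is good. We show that a good segment $W$ can be extended.

If the next vertex $a$ is observed, apply Lemma 8 with $Z=\mathrm{Pa}(a)$. This shows that $W\cup\{a\}$ is good.

If the next vertex $u$ is latent, apply Lemma 8 to any $x\in X_u$, with $Z=\mathrm{Pa}(u)$. In $G'$ we have $u=(x-e_x)/\mu_x$ and $e_x\perp W$, so the projection of $u$ on $\mathrm{span}(W)$ also lies in $\mathrm{span}(Z)$. Together with Lemma 7, this shows that $W\cup\{u\}\cup X_u$ is good.

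The whole vertex set is therefore good. In other words, a generic distribution of $G'$ is Markov to $G$. That distribution is faithful to $G'$, so every d-separation of $G$ holds in $G'$.

In particular, the skeleton of $G'$ is contained in that of $G$. Exchanging the two graphs shows that they have equally many edges, so the skeletons coincide.

Finally, take an unshielded triple and a set that d-separates its ends in $G$. The same set d-separates them in $G'$. In each graph, the middle vertex is a collider exactly when it lies outside this set. The graphs thus have the same skeleton and v-structures, and are Markov equivalent (Verma and Pearl, 1990). ∎
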